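# Basis Pursuit Implies Thresholding: A Sharp Average Case Comparison for Arbitrary Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*— This article compares thresholding with Basis Pursuit on the same dictionary, without any assumption on coherence. Suppose that Basis Pursuit recovers signals in which every atom occurs with probability $p$ and with a random sign. We prove that there is a *sensing dictionary* with which thresholding finds almost all components of such signals at density about $p^{5/2}$. The exponent $5/2$ cannot be improved. If Basis Pursuit works at sparsity proportional to the number $K$ of atoms, thresholding finds 99% of the components at proportional sparsity and all of them at sparsity $o(K^{1/3})$. The cube root is sharp as well.**

## I. Introduction

Thresholding is the cheapest way to look for a sparse representation of a signal $y$ in a dictionary $\mathbf\Phi=(\varphi_1,\dots,\varphi_K)$ of $\mathbb R^d$. It computes one inner product per atom and keeps the largest ones. The inner products may be taken with the atoms $\psi_k$ of a separate sensing dictionary $\mathbf\Psi$, see [13]. Schnass and Vandergheynst bounded the failure probability in terms of the 2-Babel function
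$$\tilde\mu_2(S)=\max_{|\Lambda|=S}\max_{k\notin\Lambda}\Big(\sum_{i\in\Lambda}|\langle\varphi_i,\psi_k\rangle|^2\Big)^{1/2}.$$

**Theorem 1** ([12], Theorem 4)**.** *Let $\langle\varphi_k,\psi_k\rangle=1$ for all $k$, and let $y$ be a sum of $S$ given atoms with independent uniform signs. Then thresholding with $\mathbf\Psi$ misses a component with probability less than $2K\exp\big(-1/(128\,\tilde\mu_2^2(S))\big)$.*

This has the same form as Tropp's bound for Basis Pursuit (BP) in [15]. The authors of [12] concluded that the two algorithms should behave similarly when the coefficients have equal magnitude. That conclusion rests on two sufficient conditions, and both are void for coherent dictionaries. We ask whether the algorithms themselves can be compared:

*If all we know about a dictionary is that BP works on average, must thresholding work with some sensing dictionary, and at which sparsity?*

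Later average case guarantees for thresholding, with or without sensing dictionaries, still assume that a (pseudo-) Gram matrix is small off the diagonal [1], [6], [11]. For instance, [6] reaches sparsity of order $d/\log K$ in tight frames of coherence $\ll1/\log K$. In the worst case, linear readout needs dimension about $S^2$, whereas BP needs about $S$ [5]. A worst case criterion for reading out a single atom is given in [2]. In the opposite direction, a good sensing dictionary certifies the success of BP [7]. We know of no earlier result that derives average case success of thresholding from that of BP alone.

We show that success of BP at sparsity $S$ guarantees almost complete recovery by thresholding at sparsity
$$K\,(S/K)^{5/2},$$
up to a logarithmic factor, and in general no further. The sensing atoms come from averages of the dual certificates of BP. These certificates are classical [4], and so is the use of Bessel's inequality for the low order coefficients of a bounded function [10]. The additional ingredient is that atoms compete for the certificate. This limits how many entries of the pseudo-Gram matrix can be close to one.

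## II. Theoretical Analysis

We first fix the algorithm and the signals. All dictionaries are real.

| Thresholding with sensing dictionary $\mathbf\Psi$ |
|---|
| find: the set $\hat\Lambda$ of the $\lvert\Lambda\rvert$ indices with the largest scores $\lvert\langle y,\psi_k\rangle\rvert$ |
| number of missed components: $\mathrm{err}=\lvert\Lambda\setminus\hat\Lambda\rvert$ |

Ties are resolved against the algorithm. The sensing atoms may be scaled freely, and they may be zero.

**Signal Model:** At density $p$ the signal is $y=\mathbf\Phi x$, where the $x_j$ are independent and
$$\mathbb P(x_j=1)=\mathbb P(x_j=-1)=p/2,\qquad \mathbb P(x_j=0)=1-p.$$
The indices in the support $\Lambda$ of $x$ are called *active*.

Let $R=\{\mathbf\Phi^\star\psi:\psi\in\mathbb R^d\}=(\ker\mathbf\Phi)^\perp$. Its elements are the possible rows of a pseudo-Gram matrix $\mathbf\Psi^\star\mathbf\Phi$. By duality, $x$ minimises $\|z\|_1$ subject to $\mathbf\Phi z=y$ if and only if it has a *certificate*, that is, a vector $f\in R$ with $\|f\|_\infty\le1$ and $f_j=x_j$ on $\Lambda$. We say that *BP works at density $p$* if this happens with probability at least $1/2$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

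**Theorem 2.** *Let $1/K\le q\le p\le1/2$, and let BP work at density $p$ for $\mathbf\Phi$.*

*a) There is a sensing dictionary such that, for signals of density $q$,*
$$\frac{\mathbb E\,\mathrm{err}}{qK}\lesssim\min\Big\{\sqrt{\log(2/p)}\;\frac{q^{2/5}}{p},\ \frac{q^{1/2}}{p^{3/2}}\Big\}.$$

*b) Suppose that at density $p$, with probability at least $1/2$, there is a certificate bounded by $\rho\in(0,1/12]$ outside $\Lambda$. Then there is a sensing dictionary with $\mathbb E\,\mathrm{err}/(qK)\lesssim q^{1-12\rho}/(\rho^2p)$.*

We use two published inequalities.

**Theorem 3.** *a) (Talagrand, [14, Theorem 4.1.1].) Let $x$ have independent coordinates and let $A$ be an event. Let $u(x)$ be the shortest vector in the convex hull of the vectors $(1_{x_j\ne x'_j})_j$, $x'\in A$. Then $\mathbb E\exp(\|u\|_2^2/4)\le1/\mathbb P(A)$.*

*b) (Bennett, see [3].) Let $Z$ be a sum of independent centred variables bounded by $b$ in absolute value, with total variance at most $v$. Then $\mathbb P(|Z|\ge t)\le2\big(ev/(bt)\big)^{t/b}$ for $t>0$.*

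### A. Averaged Certificates

In this subsection expectations are taken at density $p$. Let $A$ be the set of $x$ that have a certificate, and fix one certificate for each. For arbitrary $x$, let $f=f(x)\in R$ be the convex combination of these certificates with the weights that define $u(x)$. Then $\|f\|_\infty\le1$. The defects $\xi_j=|x_j|-x_jf_j$ vanish outside $\Lambda$ and satisfy $0\le\xi_j\le2u_j$. Theorem 3a) and Jensen's inequality give
$$\mathbb E\|\xi\|_2^2\le4\,\mathbb E\|u\|_2^2\le16\log2<12.$$
For $k\ne l$ define
$$g^k=\frac{\mathbb E[x_kf]}{p},\qquad g^{kl}=\frac{\mathbb E[x_k|x_l|f]}{p^2},\qquad\delta_k=1-g^k_k,\qquad\delta_{kl}=1-g^{kl}_k.$$
The vectors $g^k$ and $g^{kl}$ lie in $R$ and have entries in $[-1,1]$.

The functions $x_k/\sqrt p$ are orthonormal, and $\delta_k=\mathbb E[|x_k|\xi_k]/p$. The Bessel and Cauchy–Schwarz inequalities therefore give
$$\sum_k(g^k_j)^2\le\frac1p\quad\text{for every }j,\qquad\sum_k\delta_k^2\le\frac{12}p.\tag{1}$$
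The functions $\chi_{kl}=x_k(|x_l|-p)/p$, indexed by ordered pairs, are orthogonal and have norm at most one. For fixed $l$ the functions $x_kx_l/p$ are orthonormal. Moreover
$$g^{kl}-g^k=\frac{\mathbb E[\chi_{kl}f]}p,\qquad\delta_{kl}-\delta_k=\frac{\mathbb E[\chi_{kl}x_k\xi_k]}p,\qquad g^{kl}_l=-\frac{\mathbb E[x_kx_l\xi_l]}{p^2}.$$
Hence Bessel's inequality yields
$$\sum_{k\ne l}\|g^{kl}-g^k\|_2^2\le\frac K{p^2},\qquad\sum_{k\ne l}(\delta_{kl}-\delta_k)^2\le\frac{12}{p^2},\qquad\sum_{k\ne l}(g^{kl}_l)^2\le\frac{12}{p^2}.\tag{2}$$
We also have
$$|g^k_l|\le1-p+p|g^{kl}_l|,\qquad|g^{kl}_j|+|g^{lk}_j|\le1.\tag{3}$$
The first inequality follows by conditioning on whether $l$ is active. The second holds because $|x_k\pm x_l|$ has mean one when both indices are active.

Let $0<\beta\le p$ and $p/2\le\gamma\le1/4$. Call $k$ *regular* if
$$\|g^k\|_2^2\le\frac1\beta,\qquad W_k:=\sum_j\frac{(g^k_j)^2}{(\gamma+1-|g^k_j|)^2}\le\frac1{\beta\gamma},\qquad\delta_k\le\frac\gamma8.$$

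**Lemma 1.** *The number of irregular indices is $\lesssim\beta K/p+1/(p\gamma^2)$.*

*Proof:* Fix $j$ and sort the numbers $|g^k_j|$ as $\alpha_1\ge\alpha_2\ge\dots$ Put $X_i=x_1+\dots+x_i$. Summing $\pm\mathbb E[x_kf_j]$ over the $i$ leading indices and using symmetry, we get
$$ip\,\alpha_i\le\mathbb E|X_i|=ip\,\mathbb E\,\mathrm{sign}(1+X_{i-1})\le ip\big(1-\mathbb P(X_{i-1}=-1)\big).$$
If $(i-1)p\le1/2$, this gives
$$1-\alpha_i\ge\tfrac12(i-1)p(1-p)^{i-2}\ge(i-1)p/4.$$
For larger $i$, monotonicity gives $1-\alpha_i\ge\lfloor1/(2p)\rfloor p/4\ge1/16$. Together with (1),
$$\sum_i\frac{\alpha_i^2}{(\gamma+1-\alpha_i)^2}\le\frac1{\gamma^2}+\frac4{p\gamma}+\frac{256}p\lesssim\frac1{p\gamma}.$$
Thus $\sum_kW_k\lesssim K/(p\gamma)$. Apply Markov's inequality to this sum and to the sums in (1). □

By (2) and (3), the off-diagonal entries of most $g^k$ stay at distance $p/2$ from $\pm1$. The next lemma obtains a margin of order $\sqrt\beta$ at the cost of a constant factor in the norm bound. We write $g_{-k}$ for $g$ without its $k$-th entry.

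**Lemma 2.** *Let $\gamma=\sqrt\beta/200\ge p/2$ and $K\beta^2\ge1$. Let $\Gamma$ be the set of regular $k$ for which there is no $\tilde g\in R$ with*
$$\tilde g_k=1,\qquad\|\tilde g_{-k}\|_\infty\le1-\gamma,\qquad\|\tilde g_{-k}\|_2\le1/\gamma.$$
*Then $|\Gamma|\lesssim\sqrt{\log(2/p)}\,\beta K/p$.*

*Proof:* The last two constraints describe the dual unit ball of the norm
$$\|z\|_*=\min_{z=a+b}\big((1-\gamma)\|a\|_1+\|b\|_2/\gamma\big).$$
If $|z_k|\le\|z_{-k}\|_*$ held on $\ker\mathbf\Phi$, the Hahn–Banach theorem would provide $\tilde g$. So every $k\in\Gamma$ has a representation $\varphi_k=\mathbf\Phi(a^k+b^k)$ with $a^k_k=b^k_k=0$ and $(1-\gamma)\|a^k\|_1+\|b^k\|_2/\gamma<1$. In particular
$$\|a^k\|_1\le1+2\gamma-\|b^k\|_2/\gamma\le2.$$
Every $g\in R$ satisfies $g_k=\langle g,a^k+b^k\rangle$, and therefore
$$\sum_j|a^k_j|(1-|g_j|)\le2\gamma+(1-g_k)+\|b^k\|_2\big(\|g\|_2-1/\gamma\big).\tag{4}$$

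*Step 1: $a^k$ has large entries.* Insert $g=g^k$, which has norm at most $1/(2\gamma)$. We obtain
$$\|b^k\|_2\le6\gamma^2,\qquad\sum_j|a^k_j|(1-|g^k_j|)\le3\gamma.$$
Also $\|a^k\|_1\ge g^k_k-\|b^k\|_2\|g^k\|_2\ge3/4$. Hence $a^k$ has $\ell_1$ mass at least $1/2$ on the set $J=\{j:|g^k_j|\ge1-\theta\}$, where $\theta=12\gamma$. Each $j\in J$ contributes at least $1/(26\gamma)^2$ to $W_k$, so $|J|\theta\le8112\gamma^2/\beta<1/4$. It follows that
$$\sum_j(|a^k_j|-\theta)_+\ge1/4.\tag{5}$$

*Step 2: large entries are rare and rarely overlap.* Put
$$\Delta_{kl}=|\delta_{kl}-\delta_k|+6\gamma^2\|g^{kl}-g^k\|_2+2|g^{kl}_l|.$$
By (2), $\sum_{k\ne l}\Delta_{kl}^2\lesssim(1+\gamma^4K)/p^2\lesssim\beta^2K/p^2$. Inserting $g=g^{kl}$ into (4) gives
$$\sum_j|a^k_j|(1-|g^{kl}_j|)\le3\gamma+\Delta_{kl}-2|g^{kl}_l|.$$
The term $j=l$ alone shows that $|a^k_l|\le3\gamma+\Delta_{kl}$. For $k,l\in\Gamma$ write $m_j^{kl}=\min(|a^k_j|,|a^l_j|)$. If $k\ne l$, we add the inequalities for $(k,l)$ and $(l,k)$ and use (3) to get
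$$\sum_jm_j^{kl}\le6\gamma+\Delta_{kl}+\Delta_{lk}.$$
Thus $|a^k_l|>\theta$ implies $|a^k_l|\le2\Delta_{kl}$. Likewise, if $k\ne l$ and some $m^{kl}_j$ exceeds $\theta$, then $\sum_jm^{kl}_j\le2(\Delta_{kl}+\Delta_{lk})$. With $N_j(t)=|\{k\in\Gamma:|a^k_j|>t\}|$ we conclude that
$$\sum_j\int_\theta^22tN_j(t)^2\,dt=\sum_{k,l\in\Gamma}\sum_j\big((m^{kl}_j)^2-\theta^2\big)_+\lesssim\frac{\beta^2K}{p^2}.$$

*Step 3: counting.* By (5) and Cauchy–Schwarz,
$$\frac{|\Gamma|}4\le\sum_j\int_\theta^2N_j(t)\,dt\le\Big(K\log\frac2\theta\Big)^{1/2}\Big(\sum_j\int_\theta^2tN_j(t)^2\,dt\Big)^{1/2}.$$
Since $\theta\ge p$, the lemma follows. □

### B. From Margins to Recovery

From now on $x$ has density $q$. Define the *risk* $r_k$ as the least error probability, over $g\in R$, of the test that declares $k$ active when $|\langle g,x\rangle|\ge1$. The choice $g=0$ shows that $r_k\le q$.

Let $\mathbf\Psi$ realise all these risks. Pair each missed index with a wrongly selected one. In every pair, either the active score is below one or the inactive score is at least one. Hence
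$$\mathbb E\,\mathrm{err}\le\sum_kr_k.\tag{6}$$

**Lemma 3.** *Let $k$ be regular and $\beta\le200\gamma$. Suppose that some $\tilde g\in R$ satisfies $\tilde g_k\ge1-\gamma/8$, $\|\tilde g_{-k}\|_\infty\le1-\gamma$ and $\|\tilde g_{-k}\|_2\le200/\sqrt\beta$. Then $r_k\lesssim q^2/(\beta^2\gamma)$.*

*Proof:* Put $g=(g^k+\tilde g)/2$. Then $g_k\ge1-\gamma/8$ and $V:=\|g_{-k}\|_2^2\lesssim1/\beta$. For $j\ne k$ we have $1-|g_j|\ge(\gamma+1-|g^k_j|)/2$. Splitting the sum according to whether $|g^k_j|\le1/2$, we find
$$W:=\sum_{j\ne k}\frac{g_j^2}{(1-|g_j|)^2}\le16V+16W_k\lesssim\frac1{\beta\gamma}.$$
Use the test given by $g/t$ with $t=1-\gamma/4$, and let $Z=\sum_{j\ne k}g_jx_j$.

A miss requires that $k$ is active and $|Z|\ge\gamma/8$. By Chebyshev's inequality this has probability at most $64q^2V/\gamma^2$.

A false alarm requires $|Z|\ge t$. If some active $j\neq k$ has $|g_j|>t/2$, then
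$$|Z-g_jx_j|\ge t-|g_j|\ge(1-|g_j|)/2.$$
By independence and Chebyshev's inequality, this case has probability at most
$$\sum_{j\ne k,\ |g_j|>t/2}q\cdot\frac{4qV}{(1-|g_j|)^2}\lesssim q^2VW.$$
Otherwise $Z$ equals the sum over the $j$ with $|g_j|\le t/2$. Theorem 3b) bounds the probability of this case by $2(2eqV/t^2)^2$. All three bounds are $\lesssim q^2/(\beta^2\gamma)$. □

*Proof:* [Theorem 2] a) For $0<\beta\le p$ we claim:

(i) If $K\beta p^2\ge10^{-4}$, then $r_k\lesssim q^2/(\beta^2p)$ with $\lesssim\beta K/p$ exceptions.

(ii) If $K\beta^2\ge1$, then $r_k\lesssim q^2/\beta^{5/2}$ with $\lesssim\sqrt{\log(2/p)}\,\beta K/p$ exceptions.

For (i) take $\gamma=p/2$. By (2), all but $48/p^2$ indices $k$ satisfy $|g^{kl}_l|\le1/2$ for every $l\ne k$. For these, (3) gives $\|g^k_{-k}\|_\infty\le1-\gamma$. Now apply Lemmas 1 and 3 with $\tilde g=g^k$.

For (ii) take $\gamma=\sqrt\beta/200$ and apply Lemmas 1–3 if $\gamma\ge p/2$. If $\gamma<p/2$, then (ii) follows from (i).

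In case (i) put $\beta_0=\sqrt{q/p}$ and $\lambda=1$. In case (ii) put $\beta_0=q^{2/5}$ and $\lambda=\sqrt{\log(2/p)}$. By (6) it suffices to prove, in both cases,
$$\sum_kr_k\lesssim\lambda\,qK\beta_0/p.$$
This is trivial if $\beta_0>p$. Otherwise $qK\ge1$ ensures that the claims apply to every $\beta_i=2^i\beta_0\le p$, $i\ge0$. They give $r_k\lesssim4^{-i}q$ with $\lesssim\lambda2^i\beta_0K/p$ exceptions.

The exceptions at level $0$ cost at most $q$ each. An index that first becomes exceptional at level $i+1$ costs $\lesssim4^{-i}q$. At the last level $I$ there remain at most $K\le2^{I+1}\beta_0K/p$ indices, each costing $\lesssim4^{-I}q$. Summing the geometric series proves a).

b) Construct $f$ from the certificates bounded by $\rho$. Then $f=x+\omega+\zeta$ with $\|\omega\|_\infty\le\rho$ and $|\zeta_j|\le2u_j$. Bessel's inequality at density $p$ gives $\sum_k\|\mathbb E[x_k\zeta]/p\|_2^2\le12/p$. So all but $12/(p\rho^2)$ indices satisfy $\|g^k-\mathbf e_k\|_\infty\le2\rho$, where $\mathbf e_k$ is the $k$-th unit vector.

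Put $\beta=5q^{1-12\rho}/\rho$. By (1), all but $\beta K/p$ indices satisfy $\|g^k\|_2^2\le1/\beta$. If both properties hold, the test given by $3g^k$ errs only when $|\sum_{j\ne k}g^k_jx_j|\ge1/3$. By Theorem 3b) this has probability at most $2q^2$. Hence
$$\sum_kr_k\le2q^2K+q\beta K/p+12q/(p\rho^2),$$
and the assertion follows from $qK\ge1$. □

Part a) recovers any prescribed fraction below one of the components at $q\asymp p^{5/2}\log^{-5/4}(2/p)$, with a constant depending only on that fraction. Part b) identifies a situation in which the prediction of [12] holds almost literally. For $\rho=1/\log K$ the two densities differ only by a factor of order $\log^2K$.

## III. Extremal Dictionaries

We now show that both terms in Theorem 2a) are needed, already for normalised atoms and redundancy at most three.

**Theorem 4.** *There are absolute constants $c,C>0$ such that the following holds for all large $K$. Assume one of the following:*

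*a) $p\le(\log K)^{-2}$ and $K^{-1/2}\le q\le p^{5/2}$. In this case put*
$$\epsilon=\min\Big\{(\log K)^{-1/5}\,\frac{q^{2/5}}p,\ \frac{q^{1/2}}{p^{3/2}}\Big\}.$$

*b) $p=1/300$ and $CK^{-2/3}\le q\le(\log K)^{-3}$. In this case put $\epsilon=q^{1/2}$.*

*Then there is a dictionary of $K$ unit vectors spanning $\mathbb R^d$, $d\ge K/3$, with two properties. At density $p$, the vector $x$ is the unique solution of BP with probability at least $1-1/K$. At density $q$, every sensing dictionary satisfies*
$$\mathbb P(\mathrm{err}\ge c\,\epsilon\,qK)\ge c.$$

### A. A Criterion for Failure

The cut-off used by thresholding depends on the signal, so lower bounds on the risks do not suffice. We deal with this through convexity of the scores $s_k(x)=|\langle\mathbf\Phi x,\psi_k\rangle|$. Write $w_k=|\langle\varphi_k,\psi_k\rangle|$.

**Lemma 4.** *Consider $N$ disjoint index sets, called cells, each containing $n_0$ marked indices, and put $n=Nn_0$. Let $0<c_1\le1$, $q\le2^{-9}$ and $Nq\ge2/c_1$. Suppose that every marked $k$ has an event $F_k\subset\{k\notin\Lambda\}$, determined by the part of $\Lambda$ in its cell, such that*
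$$\mathbb P(F_k)\ge c_1q,\qquad\mathbb P(s_k\ge w_k\mid\Lambda)\ge1/4\ \text{ on }F_k.$$
*Then the event $\mathcal E=\{\mathrm{err}\ge2^{-13}c_1qn\}$ has probability at least $2^{-26}$.*

*Proof:* Let $H$ consist of the $\lceil n/2\rceil$ marked indices with the largest $w_k$, and let $L$ consist of the others. Let $Y$ count the $k\in H$ for which $F_k$ occurs. Let $X\le Y$ count those for which also $s_k\ge w_k$.

We have $\mathbb EY\ge c_1qn/2\ge n_0$ and $\mathbb EX\ge\mathbb EY/4$. Independence of the cells gives $\mathrm{Var}\,Y\le n_0\mathbb EY$, so $\mathbb EX^2\le2(\mathbb EY)^2$. By the Paley–Zygmund inequality, $X\ge r:=\lceil c_1qn/16\rceil$ with probability at least $2^{-7}$. By Markov's inequality, more than half of $L$ is active with probability at most $2q$. So with probability at least $2^{-8}$ we have $X\ge r$ and at most half of $L$ is active.

Fix such an $x$, and let $J$ contain the $r$ inactive indices with the largest scores. The set $L\setminus(\Lambda\cup J)$ has at least $n/8$ elements. For $k$ in this set and $j\in J$,
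$$\tfrac12\sum_\pm s_k(x\pm\mathbf e_k)=\max(w_k,s_k(x))\le s_j(x)\le\tfrac12\sum_\pm s_j(x\pm\mathbf e_k).$$
Hence for one of the two vectors $x\pm\mathbf e_k$, at least $r/2$ inactive indices score at least as high as $k$. For that vector, either $k$ is missed or $\mathcal E$ occurs.

That vector has probability at least $q/2$ times the probability of $x$, and together with $k$ it determines $x$. Summing over $x$ and $k$ gives
$$2^{-12}qn\le\mathbb E\,\big|\{k\in L\cap\Lambda:k\text{ is missed or }\mathcal E\text{ occurs}\}\big|\le2^{-13}qn+\mathbb E\big[|L\cap\Lambda|\,1_{\mathcal E}\big].$$
Since $qn\ge1$, Cauchy–Schwarz bounds the last term by $qn\sqrt{\mathbb P(\mathcal E)}$. □

### B. The Construction

We need a subspace that forces a sensing atom to respond to many atoms at once. Kashin's theorem [8], see also [9], provides an absolute $c_0>0$ and, for every even $D$, a subspace $E\subset\mathbb R^D$ of dimension $D/2$ with $\|g\|_1\ge c_0\sqrt D\|g\|_2$ on $E\cup E^\perp$.

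**Lemma 5.** *There is an absolute $\kappa\in(0,1)$ such that, for every even $D$, some subspace $R_0\subset\mathbb R^D$ of dimension at least $D/2$ contains the all-ones vector and has two further properties.*

*a) Every $g\in R_0$ has at least $\kappa D$ entries with $|g_j|\ge\kappa\|g\|_2/\sqrt D$.*

*b) Any values in $[-1,1]$ on a set $T$ with $|T|\le\kappa D$ extend to a vector of $R_0$ bounded by $1/10$ outside $T$.*

*Proof:* An extreme point $z$ of $E^\perp\cap[-1,1]^D$ has at least $D/2$ entries $\pm1$. Choose a sign vector $\sigma$ with $\langle\sigma,z\rangle=\|z\|_1$, and put $R_0=E+\mathbb R\sigma$. After flipping coordinates, $\sigma$ is the all-ones vector.

For $g=v+\lambda\sigma$ with $v\in E$ we have $\|g\|_1\ge|\langle g,z\rangle|\ge|\lambda|D/2$. Thus $\|v\|_1\le3\|g\|_1$, and $\|g\|_1\ge c'\sqrt D\|g\|_2$ with $c'=(3/c_0+2)^{-1}$. By Cauchy–Schwarz, at least $c'^2D/4$ entries have modulus at least $c'\|g\|_2/(2\sqrt D)$. This proves a).

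For small $\kappa$, every $z\in E^\perp$ satisfies $\|z_T\|_1\le\sqrt{\kappa D}\|z\|_2\le\|z\|_1/11$. Hence $\|z_T\|_1\le\|z_{T^c}\|_1/10$, and Hahn–Banach gives the extension in b) inside $E$. □

*Proof:* [Theorem 4] a) Put $\gamma=40\max\{p,(q\log^2K)^{1/5}\}$ and $\eta=\kappa/200$. Let $D$ be the largest even integer not exceeding $(\kappa/(120\gamma))^2$, and set
$$m=\big\lceil\sqrt{\gamma^3/q}\,\big\rceil,\qquad h=\lceil\gamma m\rceil,\qquad M=\lceil m/\gamma\rceil,\qquad n_0=\lfloor\eta D/p\rfloor.$$
The assumptions give $\gamma\le40(\log K)^{-3/5}$, so that $D/\log K\to\infty$. They also give $M\ge h\ge\gamma m\ge40^{5/2}\log K$ and $M\ge1/p$.

*The row space.* A cell consists of

- $n_0$ marked indices $k$, each with a partner index $k'$,
- $m+2h$ *groups* of $\lceil D/\gamma\rceil$ indices,
- $5M$ *blocks* of $D$ indices.

Its size is $\asymp MD\asymp1/(qm)$. We form as many cells as fit into $K$ indices. Their number $N$ and the number $n$ of marked indices satisfy
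$$Nq\gtrsim Kq^2m\ge m\to\infty,\qquad n\asymp\frac K{pM}\asymp\frac Kp\sqrt{\frac q\gamma}\asymp\epsilon K.\tag{7}$$

Every marked $k$ picks, uniformly and independently, one index from each group and one from each block of its cell. These choices form the sets $A_k$ and $B_k$ respectively. Let $R\subset\mathbb R^K$ consist of the vectors whose restriction to each block lies in $R_0$ and which satisfy
$$g_k=\frac1m\sum_{i\in A_k}g_i,\qquad g_{k'}=2g_k-\frac1M\sum_{j\in B_k}g_j\tag{8}$$
for all marked $k$. Since $n_0\le\eta MD$, we have $d:=\dim R\ge K/3$. The space $R$ contains the sign vector $\sigma$ that equals $-1$ on $h$ groups and $2M$ blocks of each cell, and $+1$ elsewhere.

*Certificates.* Let $x$ have density $p$. Call a marked $k$ *engaged* if $k$ or $k'$ is active. Call an index of $A_k\cup B_k$ *blocked* for $k$ if it is active or belongs to $A_l\cup B_l$ for an engaged $l\ne k$. We use Chernoff's bound: a sum of independent indicators with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.

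A cell has on average at most $2\eta D$ engaged indices. Condition on an engaged set of size at most $4\eta D$. The indices of $A_k\cup B_k$ are then blocked independently. The probability is at most $p+4\eta\gamma\le\gamma/20$ in a group and at most $p+4\eta\le1/40$ in a block. A union bound shows that, with probability at least $1-1/K$:

- every cell has at most $4\eta D$ engaged indices,
- every block has at most $\kappa D/2$ active indices,
- every $A_k$ has at most $h/2$ blocked indices, and every $B_k$ at most $M/4$.

Fix sets $A_k,B_k$ for which this has probability at least $1-1/K$ over $x$ alone. On this event we construct a certificate $f\in R$.

On the groups put $f_i=x_i$, with one exception. For each active marked $k$, give the unblocked indices of $A_k$ the common value that makes $f_k=x_k$ in (8). Its modulus is at most $(m+h/2)/(m+3h/2)<1$. For inactive marked $k$ only blocked indices contribute, so $|f_k|\le h/(2m)\le\gamma$.

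On the blocks, prescribe $f_j=x_j$ at active indices and on the sets $B_k$ of engaged $k$, again with one exception. For each engaged $k$, give the unblocked indices of $B_k$ the common value that makes $f_{k'}=x_{k'}$. Its modulus is at most $(3M+M/4)/(5M-M/4)<1$. At most $\kappa D$ values per block are now prescribed, and we extend them by Lemma 5b). If $k$ is not engaged, then $|f_{k'}|\le2\gamma+1/4+1/2<1$.

So $f=x$ on $\Lambda$ and $|f_j|<1$ elsewhere. The event depends only on $\Lambda$, so such an $f$ exists for every sign pattern. In particular, no nonzero vector of $R^\perp$ is supported in $\Lambda$. Therefore
$$|\langle x,z\rangle|<\|z_{\Lambda^c}\|_1\quad\text{for all }0\ne z\in R^\perp.\tag{9}$$
This makes $x$ the unique BP solution for any matrix with kernel $R^\perp$.

*Unit atoms.* Take the matrix whose rows are $\sigma$ and $\tau$ times an orthonormal basis of $R\cap\sigma^\perp$. Its column norms $\nu_j$ lie in $[1,\sqrt{1+\tau^2}]$. Normalising the columns gives $\mathbf\Phi$, with row space $\{(g_j/\nu_j)_j:g\in R\}$ and kernel $\{(\nu_jz_j)_j:z\in R^\perp\}$. There are finitely many $x$, so by compactness (9) persists for this kernel when $\tau>0$ is small. We may also assume $\nu_j\le1+\gamma$.

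*Failure of thresholding.* Let $x$ have density $q$. Fix $\mathbf\Psi$ and a marked $k$, and write $\langle\psi_k,\varphi_j\rangle=g_j/\nu_j$ with $g\in R$. We construct the event $F_k$ of Lemma 4.

If $g_k=0$, take $F_k=\{k\notin\Lambda\}$. Otherwise we may assume $g_k=1$, since the event $s_k\ge w_k$ is invariant under scaling. Suppose that one or two active indices have values $|g_j|$ with sum at least $1+\gamma$. Then $\mathbb P(s_k\ge w_k\mid\Lambda)\ge1/4$, because their contributions agree in sign with probability at least $1/2$ and the remaining sum is independent and symmetric.

If some $j\ne k$ in the cell has $|g_j|\ge1+\gamma$, take $F_k=\{j\in\Lambda,\ k\notin\Lambda\}$. Otherwise all entries in the cell are smaller than $1+\gamma$ in modulus. The first relation in (8) gives
$$\sum_{i\in A_k}(1+\gamma-g_i)=\gamma m+2h(1+\gamma)\le6\gamma m.$$
Hence a set $I\subset A_k$ of at least $m/2$ indices satisfies $g_i\ge1-11\gamma$.

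The second relation gives $\sum_{j\in B_k}g_j\ge(1-\gamma)M$. Entries below $1/10$ contribute at most $M/2$ to this sum. So at least $M/3$ blocks contain an entry of size at least $1/10$. By Lemma 5a) and the choice of $D$, the blocks contain a set $J$ of at least $\kappa MD/3$ indices with $|g_j|\ge12\gamma$.

Let $F_k$ be the event that $k$ is inactive and $\Lambda$ meets both $I$ and $J$. Since $qm\lesssim1$ and $qMD\asymp1/m$,
$$\mathbb P(F_k)\gtrsim(qm)(qMD)\gtrsim q.$$
Lemma 4 and (7) complete the proof of a).

b) Put $\gamma=1/30$, $m=\lceil q^{-1/2}\rceil$ and $h=\lceil\gamma m\rceil$. A cell now consists of one marked index $k$ and a set $A_k$ of $m+2h$ further indices. We impose only the first relation in (8).

At density $1/300$, the set $A_k$ has on average at most $h/4$ active indices, and $h/\log K\to\infty$. So with probability at least $1-1/K$, every $A_k$ has at most $h/2$ active indices. The certificates, the normalisation and the case of a large entry are treated as in a).

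In the remaining case, let $F_k$ require that $k$ is inactive and two indices of $I$ are active. This suffices because $2(1-11\gamma)\ge1+\gamma$, and it has probability $\gtrsim(qm)^2\ge q$. Finally $n=N\asymp K\sqrt q$, so $Nq\gtrsim C^{3/2}$. Lemma 4 applies when $C$ is large. □

In the range of Theorem 4a), the largest fraction of missed components that is compatible with the success of BP is therefore
$$\min\{q^{2/5}/p,\ q^{1/2}/p^{3/2}\},$$
up to logarithmic factors in the first term. For fixed $p$, Theorem 2a) gives $\mathbb E\,\mathrm{err}=O(Kq^{3/2})$. The whole support is then recovered with high probability when $qK=o(K^{1/3})$, and Theorem 4b) shows that this can fail at a constant multiple of $K^{1/3}$. We have not determined the correct logarithmic factor, and we have not treated complex signs or unequal magnitudes.
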